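\documentclass[authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PM}{\mathrm{PM}}
\newcommand{\Le}{\mathrm{L}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newcommand{\pto}{\overset{\Pb}{\longrightarrow}}

\begin{document}

\begin{frontmatter}

\title{Power Mean and Lehmer Mean Extreme Value Index Estimators at Data-Driven Thresholds: Sharp Limits on the Tuning Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Reduced-bias estimators of a positive extreme value index can be built from power means of the log-excesses, with exponent $p>-1/2$, or from Lehmer means, with $p>1/2$. Their limit theory concerns a deterministic number $K$ of top order statistics, whereas in practice this number is chosen from the data. We determine how far the theory extends to such choices. We assume independent observations from a differentiable third-order Hall--Welsh model, levels up to the optimal order, and second-order parameters that are known or estimated accurately enough. The normal limit holds for every random level $\hat k$ with $\hat k/K\to1$ in probability if and only if $p\ge-1/4$ for power means, and $p\ge3/4$ for Lehmer means. Below these values we find the exact order of the permissible deviation $|\hat k-K|$, and we construct a level with $\hat k/K\to1$ at which the usual confidence interval has limiting coverage zero. The sample path obeys a functional central limit theorem exactly when the two inequalities are strict. In the Lehmer case its Gaussian limit is a Mat\'ern process in $\log k$. We also find the exact boundaries when a fixed number of the smallest log-excesses is discarded. Discarding $\lfloor\log k\rfloor$ of them restores the whole range of $p$, even when $p$ is estimated together with the level.
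\end{abstract}

\end{frontmatter}

\section{Introduction and theoretical framework}

A semi-parametric estimator of the extreme value index (EVI) produces a sample path, with one estimate for each number $k$ of top order statistics. The value finally reported is usually selected by inspecting this path. A limit theorem at a deterministic level is therefore useful only to the extent that it survives a data-driven choice of level.

For the estimator of \citet{hill} this is well understood. \citet{hw} showed that the optimal level may be replaced by a ratio-consistent estimate. Functional limit theorems for the path are given by \citet{mt} and \citet{rs}, and \citet{drees} treats general smooth functionals of the tail quantile process. The random fluctuations of the standardized Hill path are of order $\sqrt{\log\log n}$, a fact on which the selection rules of \citet{dk} and \citet{bt} rest.

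More flexible estimators replace the arithmetic mean of the log-excesses by a power mean \citep{gm,segers,kov} or by a Lehmer mean \citep{penalva}. Extending the direct bias correction of \citet{cgp}, \citet{hcg} introduce nonlinear reduced-bias (RB) versions of both classes. They state asymptotic representations at deterministic levels, for exponents $p>-1/2$ and $p>1/2$ respectively, and compare the estimators at optimal levels. Their application uses the resulting standard errors at a level selected from the path, and they propose the joint data-driven selection of $p$ and $k$ as a subject for further research.

In this paper we find the exact part of these ranges on which the theory tolerates every ratio-consistent choice of level. Under the assumptions of Sections~\ref{sec:frame} and~\ref{sec:rb}, it is $p\ge-1/4$ for power means and $p\ge3/4$ for Lehmer means. The obstruction is simple. Power means with $p<0$ and Lehmer means with $p<1$ involve a negative power $-q$ of the log-excesses. At a fixed level $K$ the smallest log-excess is of order $K^{-1}$, and it is harmless for $q<1/2$. Among all levels of order $K$, however, there is one at which it is of order $K^{-2}$. There it contributes $K^{2q-1}$ to the average, which exceeds the standard error when $q>1/4$. The path thus has downward spikes, which no finite-dimensional limit theorem detects.

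We prove an expansion, uniform in $p$ and $k$, that separates the path into a Gaussian process, a bias and these spikes. It yields matching positive and negative results on functional convergence (Theorem~\ref{th:fclt}), on random levels (Theorem~\ref{th:window}) and on the largest fluctuation of the path (Theorem~\ref{th:path}). It also shows how to remove the spikes. To our knowledge, the earlier results on sample paths do not cover these singular means, and the critical exponents are new.

\subsection{Background and assumptions}\label{sec:frame}

Let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics of $n$ independent observations with distribution function $F$, and let $U(t)=F^{\leftarrow}(1-1/t)$. We assume that $U$ is positive and locally absolutely continuous for large $t$, with
\begin{equation}\label{eq:model}
\frac{tU'(t)}{U(t)}=\xi\left\{1+\beta t^{\rho}+\delta\beta^2t^{2\rho}+o(t^{2\rho})\right\},\qquad t\to\infty,
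\end{equation}
where $\xi>0$, $\rho<0$, $\beta\ne0$ and $\delta\in\mathbb R$. This is the differentiated form of the third-order condition used by \citet{hcg}. It holds for the Fr\'echet, Burr, generalized Pareto and half-$t$ models of their simulation study.

Write $a_k=\beta(n/k)^{\rho}$. Throughout, $K=K_n$ is a deterministic sequence of integers such that
\begin{equation}\label{eq:K}
K\to\infty,\qquad \sqrt K\,a_K^2\to\lambda\in[0,\infty).
\end{equation}
This implies $K/n\to0$. The case $\lambda>0$ corresponds to the optimal order of the level for RB estimators.

The letter $E$ denotes a standard exponential variable, and $\varepsilon>0$ is an arbitrarily small constant that may change from line to line. Expressions that are singular at $p=0$ are defined there by continuity.

Section~\ref{sec:classes} defines the estimators, and Section~\ref{sec:rep} proves the uniform expansion. Section~\ref{sec:asymp} contains the main theorems and an example at optimal levels. Section~\ref{sec:concl} concludes.

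\section{Generalized mean classes of EVI-estimators}\label{sec:classes}

\subsection{Power mean and Lehmer mean estimators}

Let $V_{ik}=\log X_{n-i+1:n}-\log X_{n-k:n}$, $1\le i\le k$, be the log-excesses. We allow the $m$ smallest of them to be discarded, and put
\begin{gather*}
M_k^{(p)}=\frac1{k-m}\sum_{i=1}^{k-m}V_{ik}^p,\\
\hat\xi^{\PM}(p,k)=\left(\frac{M_k^{(p)}}{\Gamma(p+1)}\right)^{1/p},\qquad
\hat\xi^{\Le}(p,k)=\frac{M_k^{(p)}}{p\,M_k^{(p-1)}}.
\end{gather*}
With probability tending to one, these are well defined for all $k$ with $m<k=O(K)$. The usual estimators have $m=0$. We take $m$ either fixed or equal to $\lfloor\log k\rfloor$, and we refer to the second case as $m=\infty$. Lower trimming of the Hill estimator has been used, for a different purpose, by \citet{bab}.

The two classes are treated together by means of the notation
\[
\begin{array}{lll}
q=-p, & \gamma=1/\Gamma(1-q) & \text{for the class }\PM,\\
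q=1-p, & \gamma=q/\Gamma(1-q) & \text{for the class }\Le.
\end{array}
\]
We always assume $q<1/2$, which is the range considered by \citet{hcg}. The critical values of $q$ will be
\[
q_m=\frac{m+1}{2(m+2)},\qquad\text{that is,}\qquad q_0=\tfrac14,\quad q_1=\tfrac13,\quad q_2=\tfrac38,\quad\dots,\quad q_\infty=\tfrac12 .
\]

\subsection{Linear and nonlinear RB estimators}\label{sec:rb}

Define
\begin{align*}
b_p^{\PM}(\rho)&=\int_0^1(1-\rho u)^{-p-1}\,du=\frac{(1-\rho)^{-p}-1}{p\rho},\\
d_p^{\PM}&=\delta\, b_p^{\PM}(2\rho)+\frac{p-1}2\int_0^1\!\!\int_0^1\frac{du\,dv}{(1-\rho u-\rho v)^{p+1}}-\frac p2\,b_p^{\PM}(\rho)^2,
\end{align*}
and
\[
b_p^{\Le}(\rho)=p\,b_p^{\PM}(\rho)-(p-1)b_{p-1}^{\PM}(\rho)=(1-\rho)^{-p},\qquad
d_p^{\Le}=p\,d_p^{\PM}-(p-1)d_{p-1}^{\PM}.
\]
We omit the superscript in statements that apply to both classes.

Let $\psi$ be a measurable function with $\psi(x)=1-x+cx^2+o(x^2)$ as $x\to0$. Given estimators $(\hat\rho,\hat\beta)$, the RB estimator is
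\begin{equation}\label{eq:RB}
\tilde\xi(p,k)=\hat\xi(p,k)\,\psi\bigl(b_p(\hat\rho)\,\hat a_k\bigr),\qquad \hat a_k=\hat\beta\,(n/k)^{\hat\rho}.
\end{equation}
With $m=0$, the choices $\psi(x)=1-x$, $e^{-x}$ and $2-e^x$ give the linear, exponential and nonlinear RB classes of \citet{hcg}. We assume
\begin{equation}\label{eq:est}
\hat\rho\pto\rho,\qquad \sqrt K\,\bigl\{|\hat a_K-a_K|+|a_K|\,|\hat\rho-\rho|\bigr\}\pto0 .
\end{equation}
This is trivial when $(\rho,\beta)$ is known. It also holds when $\sqrt K a_K=O(1)$, $\hat\beta$ is consistent and $(\hat\rho-\rho)\log n\pto0$. For larger $K$ it is a further restriction, which plays the role of the last condition in Theorem~4.1(ii) of \citet{hcg}.

Our object of study is the standardized path
\[
T_n(p,k)=\sqrt k\,\bigl\{\tilde\xi(p,k)/\xi-1\bigr\}.
\]
Its bias and variance constants are $D(p)=d_p+(c-\frac12)b_p(\rho)^2$ and
\begin{equation}\label{eq:sigma}
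\sigma_{\PM}^2(p)=\frac1{p^2}\left\{\frac{\Gamma(2p+1)}{\Gamma^2(p+1)}-1\right\},\qquad
\sigma_{\Le}^2(p)=\frac{\Gamma(2p-1)}{\Gamma^2(p)}.
\end{equation}

\section{A uniform asymptotic representation}\label{sec:rep}

We use the strong approximation of \citet{kmt}, in the form given by \citet[Lemma~3.1]{kurtz}. There is a probability space carrying a unit-rate Poisson process $N$ and a standard Brownian motion $B$ such that
\begin{equation}\label{eq:kmt}
\sup_{0\le y\le x}|N(y)-y-B(y)|=O(\log x)\quad\text{a.s., as }x\to\infty.
\end{equation}
Let $S_1<S_2<\cdots$ be the arrival times of $N$. Our theorems concern distributions only, so we may take $X_{n-i+1:n}=U(S_{n+1}/S_i)$. Any further randomness used by an estimator or a selection rule is added by enlarging the space. Put
\[
W_{ik}=\log(S_{k+1}/S_i)=\sum_{j=i}^k\frac{e_j}{j},\qquad e_j=j\log(S_{j+1}/S_j).
\]
The $e_j$ are independent standard exponential variables \citep{renyi}.

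\subsection{The Gaussian component}

Let
\[
H(x,s)=B(xe^{-s})-e^{-s}B(x),\qquad I_g(x)=\int_0^\infty g'(s)H(x,s)\,ds .
\]
The first lemma shows that, once the $W_{ik}$ are raised to at least $1/k$, a Gaussian approximation holds at all large levels simultaneously.

\begin{lemma}\label{lem:trunc}
Fix $\bar q\in(0,1/2)$, $C_0\ge1$ and $\theta\in(1/4+\bar q/2,\,1/2)$, and put $\phi(s)=s^{-\bar q-1}+s^{C_0}$. Let $\mathcal G$ be the class of $C^1$ functions $g$ on $(0,\infty)$ with $|g(1)|\le C_0$ and $|g'|\le C_0\phi$. Almost surely, as $k\to\infty$ and uniformly in $g\in\mathcal G$, we have $I_g(k)=O(k^{1/2+\varepsilon})$ and
\[
\sum_{i=1}^{k-m}g(W_{ik}\vee k^{-1})=(k-m)\,\Ex g(E)+I_g(k)+O(k^\theta).
\]
\end{lemma}

\begin{proof}
The variable $H(k,s)$ is centred normal with variance $ke^{-s}(1-e^{-s})$. By Minkowski's inequality, for every interval $J$ and every $r\ge1$,
\[
\Bigl\|\int_J\phi(s)|H(k,s)|\,ds\Bigr\|_{L^r}\le C_r\sqrt k\int_J\phi(s)\min(s,e^{-s})^{1/2}\,ds .
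\]
For $J=(0,\infty)$, $(0,1/k)$ and $(2\log k,\infty)$, the right side is $O(k^{1/2})$, $O(k^{\bar q})$ and $O(1)$ respectively. Markov's inequality with $r$ large and the Borel--Cantelli lemma give the same bounds almost surely, with an extra factor $k^\varepsilon$. This proves the first assertion. Since $\bar q<\theta$, it also shows that the integral defining $I_g(k)$ may be restricted to $[1/k,2\log k]$ at a cost $O(k^\theta)$.

Let $\tau=S_{k+1}$. Almost surely $\tau=k+O(k^{1/2+\varepsilon})$, and $W_{1k}<2\log k$ for large $k$. Each term $g(W_{ik}\vee k^{-1})$ is therefore $O(k^{\bar q})$. Only $O(\log k)$ terms are discarded, so it suffices to treat $m=0$.

Put $\Delta_k(s)=\#\{i\le k:W_{ik}>s\}-ke^{-s}$. The identity $g(v\vee k^{-1})=g(k^{-1})+\int_{1/k}^\infty g'(s)1\{v>s\}\,ds$ gives
\begin{equation}\label{eq:parts}
\sum_{i=1}^kg(W_{ik}\vee k^{-1})-k\,\Ex g(E\vee k^{-1})=\int_{1/k}^\infty g'(s)\Delta_k(s)\,ds .
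\end{equation}
Here $k|\Ex g(E\vee k^{-1})-\Ex g(E)|\le k\int_0^{1/k}s|g'(s)|\,ds=O(k^{\bar q})$. For $s>2\log k$ we have $\Delta_k(s)=-ke^{-s}$, and this range contributes $o(1)$ to \eqref{eq:parts}. By \eqref{eq:kmt}, uniformly in $s>0$,
\[
\Delta_k(s)=N(\tau e^{-s})-e^{-s}N(\tau)+O(1)=H(\tau,s)+O(\log k).
\]

It remains to replace $\tau$ by $k$. Gaussian tail bounds for the increments of $B$ between integers and within unit intervals, together with the Borel--Cantelli lemma, show that almost surely, for large $k$,
\[
|B(y)-B(y')|\le C\{(1+|y-y'|)\log k\}^{1/2},\qquad 0\le y,y'\le2k .
\]
Hence $H(\tau,s)-H(k,s)=O(k^{1/4+\varepsilon})$ uniformly in $s$. For $1/k\le s\le1$ and $x\le2k$ we also have
\[
|H(x,s)|\le|B(xe^{-s})-B(x)|+s|B(x)|=O\bigl((ks\log k)^{1/2}\bigr).
\]
It follows that
\[
\int_{1/k}^{2\log k}\phi(s)\,|\Delta_k(s)-H(k,s)|\,ds
=O(k^{\varepsilon})\int_{1/k}^{2\log k}\phi(s)\min\{(ks)^{1/2},k^{1/4}\}\,ds .
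\]
Splitting the last integral at $s=k^{-1/2}$ shows that the right side is $O(k^{1/4+\bar q/2+\varepsilon})=O(k^\theta)$.
\end{proof}

Let $g_p(v)=(v^p-1)/p$, so that $g_p'(v)=v^{p-1}$, and define
\[
Z_p^{\PM}(u)=\frac{e^{-u/2}I_{g_p}(e^u)}{\Gamma(p+1)},\qquad
Z_p^{\Le}(u)=pZ_p^{\PM}(u)-(p-1)Z_{p-1}^{\PM}(u).
\]

\begin{lemma}\label{lem:gauss}
For each class, $Z_p(u)$ is a centred Gaussian field, continuous in $(p,u)$, whose law is invariant under shifts of $u$. Its variance is given by \eqref{eq:sigma}. With $z=\frac12+\mathrm i\omega$, the spectral density of $Z_p$ is
\begin{equation}\label{eq:spec}
f_p^{\PM}(\omega)=\frac1{2\pi}\left|\frac{z^{-p}-1}{pz}\right|^2,\qquad
f_p^{\Le}(\omega)=\frac1{2\pi}\left(\frac14+\omega^2\right)^{-p}.
\end{equation}
Moreover, $\max_{0\le u\le x}|Z_p(u)|=O_\Pb(\sqrt{\log x})$ as $x\to\infty$.
\end{lemma}

\begin{proof}
Brownian paths are locally H\"older continuous of every order $\eta<1/2$. Thus $H(x,s)=O(\min(s,e^{-s})^\eta)$ for $x$ in a compact set, and continuity follows by dominated convergence. Shift invariance follows from Brownian scaling.

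We have $H(x,s)=\int_0^x\bigl(1\{\log(x/y)>s\}-e^{-s}\bigr)\,dB(y)$. Since $\int_0^\infty s^{p-1}\|H(x,s)\|_{L^2}\,ds$ is finite for $p>-1/2$, the order of integration may be exchanged. The substitution $y=e^v$ then gives
\[
Z_p^{\PM}(u)=\int_{-\infty}^ue^{-(u-v)/2}\kappa_p(u-v)\,d\widetilde B(v),\qquad
\kappa_p(l)=\frac1p\left\{\frac{l^p}{\Gamma(p+1)}-1\right\},
\]
where $\widetilde B$ is a two-sided Brownian motion. For $Z_p^{\Le}$ the kernel $\kappa_p(l)$ is replaced by $l^p/\Gamma(p+1)-l^{p-1}/\Gamma(p)$. The variance is the second moment of the kernel evaluated at $E$, which gives \eqref{eq:sigma}. The spectral density is $(2\pi)^{-1}$ times the squared modulus of the Laplace transform of the kernel at $z$. The two transforms are $(z^{-p}-1)/(pz)$ and $z^{-p}(1-z)/z$. Since $|1-z|=|z|$, this proves \eqref{eq:spec}.

Finally, the maximum modulus of a continuous Gaussian process on $[0,1]$ has a Gaussian upper tail \citep{fernique}. The last assertion follows by stationarity and a union bound.
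\end{proof}

\subsection{The contribution of small spacings}

The effect of the truncation at $1/k$ is measured by
\[
\Pi_k(q)=\sum_{i=1}^{k-m}\int_0^{1/k}s^{-q-1}1\{s>W_{ik}\}\,ds .
\]
This quantity is nonnegative and nondecreasing in $q\in\mathbb R$. For $q>0$ we have $q\Pi_k(q)=\sum_{i\le k-m}(W_{ik}^{-q}-k^q)_+$. Write $e_k^{(j)}=e_k+e_{k-1}+\dots+e_{k-j}$. For finite $m$ and $0<q<1/2$, define the critical width
\begin{equation}\label{eq:wstar}
w^*=K^{(m+1)\left(\frac1{2q}-1\right)} .
\end{equation}
The exponent is positive. It is greater than, equal to or less than $1$ according as $q<q_m$, $q=q_m$ or $q>q_m$.

\begin{lemma}\label{lem:spike}
\textbf{(i)} Almost surely, $\Pi_k(q)=O(k^{2\max(q,0)+\varepsilon})$. If $m=\infty$, then almost surely $\Pi_k\equiv0$ for all large $k$.

\textbf{(ii)} Let $m$ be finite and $0<q<1/2$. Almost surely, for all large $k$,
\[
\bigl|q\Pi_k(q)-W_{k-m,k}^{-q}\bigr|\le k^q\Bigl\{1+\bigl(e_k^{(m+1)}\bigr)^{-q}\log k\Bigr\}.
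\]

\textbf{(iii)} Let $m$ and $q$ be as in (ii), and fix $0<t_1<t_2$. Let $\mathcal I_n\subset[t_1K,t_2K]$ be a deterministic set of $w=w_n\ge1$ consecutive integers, and put $Y_n=\max_{k\in\mathcal I_n}k^{-1/2}\Pi_k(q)$. If $w=o(w^*)$, then $Y_n\pto0$. On the other hand, for every $y>0$ there is $\eta_y>0$ such that, for all large $n$,
\begin{equation}\label{eq:lower}
\Pb(Y_n>y)\ge1-\exp(-\eta_y\,w/w^*).
\end{equation}
\end{lemma}

\begin{proof}
We use the bounds
\begin{gather}
e_k^{(j)}/k\le W_{k-j,k}\le e_k^{(j)}/(k-j),\label{eq:sandwich}\\
\frac{e^{-1}x^{j+1}}{(j+1)!}\le\Pb\bigl(e_k^{(j)}\le x\bigr)\le\frac{x^{j+1}}{(j+1)!},\qquad 0<x\le1.\label{eq:small}
\end{gather}
Take $j=\lfloor\log k\rfloor$ and $x=1$. The upper bound in \eqref{eq:small} is then summable in $k$. Almost surely, therefore, at most $\lfloor\log k\rfloor$ of the $W_{ik}$ are below $1/k$ for large $k$. This proves the statement on $m=\infty$. It also proves (ii), because every term of $q\Pi_k(q)$ with $i<k-m$ is at most $W_{k-m-1,k}^{-q}$.

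The Borel--Cantelli lemma gives in the same way
\begin{equation}\label{eq:BC}
e_k\ge k^{-1-\varepsilon}\quad\text{and}\quad e_k^{(1)}\ge k^{-1/2-\varepsilon}\qquad\text{for all large $k$, a.s.}
\end{equation}
For $q>0$ we obtain $q\Pi_k(q)\le(k/e_k)^q\log k=O(k^{2q+\varepsilon})$. Monotonicity in $q$ completes the proof of (i).

For (iii), a union bound in \eqref{eq:small} gives $\max_{k\in\mathcal I_n}1/e_k^{(j)}=O_\Pb(w^{1/(j+1)})$. Since $K^{q-1/2}=(w^*)^{-q/(m+1)}$, part (ii) yields
\[
Y_n=O_\Pb\Bigl((w/w^*)^{q/(m+1)}+(w^*)^{-q/(m+1)}\,w^{q/(m+2)}\log K\Bigr).
\]
Both terms tend to zero if $w=o(w^*)$, because $w^*$ is a positive power of $K$.

In the other direction, \eqref{eq:sandwich} gives $q\Pi_k(q)\ge\{(k-m)/e_k^{(m)}\}^q-k^q$. Given $y$, we can thus choose $\eta>0$ such that, for large $n$ and all $k\in\mathcal I_n$, the event $\{e_k^{(m)}\le\eta\,(w^*)^{-1/(m+1)}\}$ implies $k^{-1/2}\Pi_k(q)>y$. By \eqref{eq:small}, each of these events has probability at least a constant multiple of $1/w^*$. Taking every $(m+1)$th index of $\mathcal I_n$ gives at least $w/(m+1)$ independent events, and \eqref{eq:lower} follows.
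\end{proof}

\subsection{Expansion of the sample path}

\begin{proposition}\label{prop:rep}
Assume \eqref{eq:model}, \eqref{eq:K} and \eqref{eq:est}. Let $\mathcal P$ be a compact interval on which $q<1/2$, let $t_2>0$, and let $\ell_n\to\infty$. Uniformly in $p\in\mathcal P$ and $\ell_n\le k\le t_2K$,
\begin{equation}\label{eq:rep}
T_n(p,k)=Z_p(\log k)+D(p)\sqrt k\,a_k^2-\{\gamma+o_\Pb(1)\}\frac{\Pi_k(q)}{\sqrt k}+o_\Pb(1).
\end{equation}
\end{proposition}

\begin{proof}
All remainders below are uniform in $p$ and $k$. In Steps 1 and 2 they hold almost surely. Write $a=a_k$ and $\varpi=\Pi_k(q)/k$. By \eqref{eq:K}, $a=O(K^{-1/4})=O(k^{-1/4})$. By Lemma~\ref{lem:spike}(i), $\varpi=o(1)$.

\emph{Step 1: power means.} Let $t=S_{n+1}/S_{k+1}$. Then $\beta t^\rho=a\{1+O(k^{-1/2+\varepsilon})\}=a+o(k^{-1/2})$, and $V_{ik}=\log U(te^{W_{ik}})-\log U(t)$. Put $h_\rho(v)=\int_0^1e^{\rho vu}\,du$, a function that is bounded on $(0,\infty)$ together with its derivative. Integrating \eqref{eq:model} gives, uniformly in $i\le k$,
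\[
V_{ik}=\xi W_{ik}(1+R_{ik}),\qquad R_{ik}=a\,h_\rho(W_{ik})+\delta a^2h_{2\rho}(W_{ik})+o(k^{-1/2}).
\]
Now $g_p(v(1+R))=g_p(v)+v^p\{R+\frac{p-1}2R^2+O(|R|^3)\}$ as $R\to0$. Hence
\begin{equation}\label{eq:taylor}
g_p(V_{ik}/\xi)=g_p(W_{ik})+a f_1(W_{ik})+a^2f_2(W_{ik})+o(k^{-1/2})\,W_{ik}^p,
\end{equation}
where $f_1(v)=v^ph_\rho(v)$ and $f_2(v)=v^p\{\delta h_{2\rho}(v)+\frac{p-1}2h_\rho(v)^2\}$. With $b_p=b_p(\rho)$, the definitions in Section~\ref{sec:rb} give
\[
\Ex f_1(E)=\Gamma(p+1)\,b_p,\qquad \Ex f_2(E)=\Gamma(p+1)\bigl(d_p+\tfrac p2b_p^2\bigr).
\]

The functions $g_p$, $f_1$, $f_2$ and $v^p$, for $p\in\mathcal P$, all belong to one class $\mathcal G$ of Lemma~\ref{lem:trunc}. Removing the truncation in that lemma changes the sum by exactly $-\Pi_k(q)$ for $g_p$. For the other three functions the change is $O(\Pi_k(q))$, because their derivatives are $O(s^{p-1})$ on $(0,1]$. The average of each of these three over $i\le k-m$ therefore differs from its expectation at $E$ by $O(k^{-1/2+\varepsilon}+\varpi)$. Define
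\[
x=\frac1{\Gamma(p+1)}\Bigl\{\frac1{k-m}\sum_{i=1}^{k-m}g_p(V_{ik}/\xi)-\Ex g_p(E)\Bigr\}.
\]
Averaging \eqref{eq:taylor} now gives
\[
x=\frac{Z_p(\log k)}{\sqrt k}+ab_p+a^2\bigl(d_p+\tfrac p2b_p^2\bigr)-\{\gamma+o(1)\}\varpi+o(k^{-1/2}).
\]
In particular $x=ab_p+O(k^{-1/2+\varepsilon}+\varpi)=o(1)$. Both $x^2-a^2b_p^2$ and $x^3$ are thus of the form $o(k^{-1/2})+o(1)\varpi$. By the definition of the estimator, $\log(\hat\xi^{\PM}/\xi)=p^{-1}\log(1+px)=x-\frac p2x^2+O(|x|^3)$. Consequently
\begin{equation}\label{eq:log}
\log\frac{\hat\xi(p,k)}\xi=\frac{Z_p(\log k)}{\sqrt k}+ab_p+a^2d_p-\{\gamma+o(1)\}\varpi+o(k^{-1/2}).
\end{equation}

\emph{Step 2: Lehmer means.} We have the identity
\[
\log\hat\xi^{\Le}(p,k)=p\log\hat\xi^{\PM}(p,k)-(p-1)\log\hat\xi^{\PM}(p-1,k).
\]
Apply Step 1 at $p$ and at $p-1=-q$. The term $\Pi_k(-p)/k$ is $o(k^{-1/2})$ by Lemma~\ref{lem:spike}(i). The term $\Pi_k(q)/k$ receives the coefficient $-q/\Gamma(1-q)+o(1)$. So \eqref{eq:log} holds for the Lehmer class as well.

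\emph{Step 3: the correction.} For any $1\le k\le t_2K$, with $u=k/K$,
\[
\sqrt k\,|\hat a_k-a_k|\le\sqrt K\,|\hat a_K-a_K|\,u^{1/2-\hat\rho}+\sqrt K\,|a_K|\,\bigl|u^{1/2-\hat\rho}-u^{1/2-\rho}\bigr|.
\]
The function $u^{1/2-\rho'}(1+|\log u|)$ is bounded for $0<u\le t_2$ and $\rho'$ near $\rho$. The mean value theorem and \eqref{eq:est} therefore give
\begin{equation}\label{eq:estunif}
\max_{1\le k\le t_2K}\sqrt k\,\bigl\{|\hat a_k-a_k|+|a_k|\,|\hat\rho-\rho|\bigr\}\pto0 .
\end{equation}
Since $b_p(\cdot)$ is Lipschitz near $\rho$, uniformly in $p\in\mathcal P$, we get $b_p(\hat\rho)\hat a_k=ab_p+o_\Pb(k^{-1/2})$. Thus
\[
\log\psi\bigl(b_p(\hat\rho)\hat a_k\bigr)=-ab_p+(c-\tfrac12)a^2b_p^2+o_\Pb(k^{-1/2}).
\]
Adding this to \eqref{eq:log} proves \eqref{eq:rep} with $\sqrt k\,\Lambda$ on the left, where $\Lambda=\log(\tilde\xi/\xi)$. Finally, $\Lambda=O_\Pb(k^{-1/2+\varepsilon}+\varpi)$, so $e^\Lambda-1-\Lambda=o_\Pb(k^{-1/2})+o_\Pb(1)\varpi$. This completes the proof.
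\end{proof}

\section{Asymptotic results}\label{sec:asymp}

The results of this section apply to both classes and to every correction $\psi$ in \eqref{eq:RB}. In particular, the negative statements hold even when $(\rho,\beta)$ is known.

\subsection{Functional convergence}

\begin{theorem}\label{th:fclt}
Assume \eqref{eq:model}, \eqref{eq:K} and \eqref{eq:est}, and fix $0<t_1<t_2$.

\textbf{(i)} Let $0\le m\le\infty$, and let $\mathcal P$ be a compact interval on which $q<q_m$. Then, in $\ell^\infty(\mathcal P\times[t_1,t_2])$,
\begin{equation}\label{eq:fclt}
T_n(p,\lfloor Kt\rfloor)\dto Z_p(\log t)+\lambda D(p)\,t^{1/2-2\rho}.
\end{equation}
Consequently, for any random $(\hat p,\hat k)$ with $\hat k/K\pto1$ and $\hat p\pto p$, where $p$ is a constant with $q<q_m$,
\[
T_n(\hat p,\hat k)\dto\mathcal N\bigl(\lambda D(p),\sigma^2(p)\bigr).
\]

\textbf{(ii)} Let $m$ be finite and $q_m\le q<1/2$. Then \eqref{eq:fclt} fails for $\mathcal P=\{p\}$, although the finite-dimensional distributions converge. If $q>q_m$, then $\inf_{t_1\le t\le t_2}T_n(p,\lfloor Kt\rfloor)\pto-\infty$.
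\end{theorem}

\begin{proof}
Put $k=\lfloor Kt\rfloor$ in \eqref{eq:rep}. We have $\sqrt k\,a_k^2=\sqrt K a_K^2\,(k/K)^{1/2-2\rho}$. By the continuity and shift invariance in Lemma~\ref{lem:gauss}, the sum of the first two terms of \eqref{eq:rep} converges in $\ell^\infty$ to the right side of \eqref{eq:fclt}. This is true on the whole range $q<1/2$, so only the third term has to be examined.

(i) For $m=\infty$ the third term vanishes eventually, by Lemma~\ref{lem:spike}(i). For finite $m$, choose $\bar q\in(0,q_m)$ with $q\le\bar q$ on $\mathcal P$. Then $\Pi_k(q)\le\Pi_k(\bar q)$, and $K=o(w^*)$ for the width $w^*$ associated with $\bar q$. By Lemma~\ref{lem:spike}(iii), the third term tends to zero uniformly. This proves \eqref{eq:fclt}. The statement on $(\hat p,\hat k)$ follows because the limit has continuous paths.

(ii) By Lemma~\ref{lem:spike}(iii) with $w=1$, the third term tends to zero in probability at each fixed $t$. This gives the finite-dimensional convergence. If \eqref{eq:fclt} held, the third term would be asymptotically equicontinuous, being a difference of two such sequences up to $o_\Pb(1)$. It would then tend to zero uniformly in $t$. This contradicts \eqref{eq:lower}, because the number of levels involved is of order $K\ge w^*$. If $q>q_m$, then $K/w^*\to\infty$, and \eqref{eq:lower} gives $Y_n\pto\infty$. Since $\gamma>0$, the infimum tends to $-\infty$.
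\end{proof}

\begin{remark}
By \eqref{eq:spec}, $Z_p^{\Le}$ is the Mat\'ern process of smoothness $p-1/2$. At $p=1$ it is the Ornstein--Uhlenbeck process, in agreement with the known limit of the Hill path. It is mean-square differentiable exactly when $p>3/2$. In contrast, $\omega^2f_p^{\PM}(\omega)$ is never integrable, so no choice of $p$ makes the power mean limit mean-square differentiable.
\end{remark}

\subsection{Data-driven thresholds}

We next determine how close a random level must be to $K$ for the normal limit to be guaranteed.

\begin{theorem}\label{th:window}
Assume \eqref{eq:model}, \eqref{eq:K} and \eqref{eq:est}. Let $m$ be finite and $0<q<1/2$, and let $w=w_n=o(K)$ be nonnegative integers. The convergence
\begin{equation}\label{eq:normal}
T_n(p,\hat k)\dto\mathcal N\bigl(\lambda D(p),\sigma^2(p)\bigr)
\end{equation}
holds for every data-driven $\hat k$ with $\Pb(|\hat k-K|\le w)\to1$ if and only if $w=o(w^*)$, with $w^*$ as in \eqref{eq:wstar}.

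If $w/w^*\to\infty$ and $\check k$ minimizes $\tilde\xi(p,k)$ over $|k-K|\le w$, then $T_n(p,\check k)\pto-\infty$. For every fixed $x>0$, the interval with endpoints $\tilde\xi(p,\check k)\{1\pm x\,\sigma(p)\,\check k^{-1/2}\}$ then covers $\xi$ with probability tending to zero.
\end{theorem}

\begin{proof}
The variable $G_n=Z_p(\log K)+\lambda D(p)$ has exactly the normal law in \eqref{eq:normal}. Since $w=o(K)$, Lemma~\ref{lem:gauss} and Proposition~\ref{prop:rep} give, uniformly in $|k-K|\le w$,
\[
T_n(p,k)=G_n-\{\gamma+o_\Pb(1)\}k^{-1/2}\Pi_k(q)+o_\Pb(1).
\]
Let $Y_n$ be the maximum of $k^{-1/2}\Pi_k(q)$ over these $2w+1$ levels. If $w=o(w^*)$, then $Y_n\pto0$ by Lemma~\ref{lem:spike}(iii), and \eqref{eq:normal} follows.

The same expansion holds for $\sqrt K\{\tilde\xi(p,k)/\xi-1\}$, because $k/K\to1$ uniformly. Minimizing over $k$, we find
\begin{equation}\label{eq:min}
T_n(p,\check k)=G_n-\{\gamma+o_\Pb(1)\}Y_n+o_\Pb(1).
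\end{equation}
Suppose that $\check k$ satisfies \eqref{eq:normal}. Then $\Ex\arctan G_n-\Ex\arctan T_n(p,\check k)\to0$. By \eqref{eq:min}, $T_n(p,\check k)\le G_n-\gamma Y_n/2+o_\Pb(1)$ with probability tending to one. Hence
\[
\Ex\bigl\{\arctan G_n-\arctan(G_n-\gamma Y_n/2)\bigr\}\to0 .
\]
The integrand is nonnegative and $G_n$ is tight, so $Y_n\pto0$. By \eqref{eq:lower}, this forces $w=o(w^*)$.

If $w/w^*\to\infty$, then \eqref{eq:lower} gives $Y_n\pto\infty$, and \eqref{eq:min} gives $T_n(p,\check k)\pto-\infty$. On the event that the stated interval covers $\xi$, we have $|T_n(p,\check k)|\le2x\sigma(p)$ for large $n$. The probability of this event therefore tends to zero.
\end{proof}

\begin{corollary}\label{cor:range}
Assume \eqref{eq:model}, \eqref{eq:K} and \eqref{eq:est}, with $m$ finite and $q<1/2$. Then \eqref{eq:normal} holds for every data-driven $\hat k$ with $\hat k/K\pto1$ if and only if $q\le q_m$. For the untrimmed estimators this means $p\ge-1/4$ in the power mean class and $p\ge3/4$ in the Lehmer class.
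\end{corollary}

\begin{proof}
The case $q<q_m$ is contained in Theorem~\ref{th:fclt}(i). If $q=q_m$, then $w^*=K$. Any $\hat k$ with $\hat k/K\pto1$ satisfies $\Pb(|\hat k-K|\le w)\to1$ for some $w=o(K)$, so Theorem~\ref{th:window} applies. If $q>q_m$, take $w=\lceil(Kw^*)^{1/2}\rceil$. Then $w=o(K)$ and $w/w^*\to\infty$, and $\check k$ is a counterexample.
\end{proof}

\begin{remark}
For $q>q_m$ the corollary does not say that every rule fails. A level that is independent of the sample, for instance, causes no difficulty. It says that ratio consistency, which is the usual guarantee for an estimated optimal level, no longer justifies the normal approximation.
\end{remark}

\subsection{The whole sample path and sequential selection}

The level $\check k$ looks for a spike deliberately. We now show that the spikes also govern a standard selection procedure. Define
\[
\mathcal M_n=\max_{1\le k\le K}|T_n(p,k)|,\qquad
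\mathcal R_n=\frac1\xi\max_{1\le i\le k\le K}\sqrt i\,\bigl|\tilde\xi(p,i)-\tilde\xi(p,k)\bigr|,
\]
and, for $q\ge1/4$, put $\nu(K)=\sum_{k=1}^Kk^{1-1/(2q)}$. Then $\nu(K)^q$ is of order $(\log K)^{1/4}$ if $q=1/4$, and of order $K^{2q-1/2}$ if $q>1/4$.

\begin{theorem}\label{th:path}
Assume \eqref{eq:model}, \eqref{eq:K} and \eqref{eq:est}, and let $m=0$.

\textbf{(i)} If $q<1/4$, then $\mathcal M_n$ and $\mathcal R_n$ are $O_\Pb(\sqrt{\log\log K})$.

\textbf{(ii)} If $1/4\le q<1/2$, then both have a Fr\'echet limit:
\[
\frac{q\,\mathcal M_n}{\gamma\,\nu(K)^q}\dto E^{-q},\qquad \frac{q\,\mathcal R_n}{\gamma\,\nu(K)^q}\dto E^{-q}.
\]
\end{theorem}

\begin{proof}
For fixed $k$, $V_{ik}\to\xi W_{ik}$ almost surely, and the correction factor tends to $1$ in probability by \eqref{eq:estunif}. So $\max_{k\le\ell}|T_n(p,k)|=O_\Pb(1)$ for each fixed $\ell$. Given any $v_n\to\infty$, we can therefore choose $\ell_n\to\infty$ so slowly that the levels $k\le\ell_n$ contribute $o_\Pb(v_n)$. Proposition~\ref{prop:rep} covers the remaining levels. Note also that
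\begin{equation}\label{eq:R}
\mathcal R_n=\max_{i\le k\le K}\bigl|T_n(p,i)-\sqrt{i/k}\;T_n(p,k)\bigr|\le2\mathcal M_n .
\end{equation}

(i) In \eqref{eq:rep}, the first term is $O_\Pb(\sqrt{\log\log K})$ by Lemma~\ref{lem:gauss}. The second is bounded, and the third tends to zero by Lemma~\ref{lem:spike}(i).

(ii) Put $v_n=\nu(K)^q$ and $\zeta_k=k^{q-1/2}e_k^{-q}$. The variables $\zeta_k^{-1/q}$ are independent and exponential, with rates $k^{1-1/(2q)}$. Hence
\begin{equation}\label{eq:frechet}
\max_{k\le K}\zeta_k\overset d=v_nE^{-q}.
\end{equation}
Since $W_{kk}=e_k/k$, Lemma~\ref{lem:spike}(ii) and \eqref{eq:BC} give, almost surely,
\[
qk^{-1/2}\Pi_k(q)=\zeta_k+O(k^{3q/2-1/2+\varepsilon}).
\]
For $\varepsilon<q/2$ this remainder is $o(v_n)$ uniformly in $k\le K$. The first two terms of \eqref{eq:rep} are $O_\Pb(\sqrt{\log\log K})=o_\Pb(v_n)$. Choosing $\ell_n$ so that also $\max_{k\le\ell_n}\zeta_k=o_\Pb(v_n)$, we obtain
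\[
\max_{k\le K}\bigl|T_n(p,k)+(\gamma/q)\zeta_k\bigr|=o_\Pb(v_n).
\]
With \eqref{eq:frechet}, this proves the assertion on $\mathcal M_n$.

By \eqref{eq:R}, it remains to show that
\[
\max_{i\le k\le K}\bigl|\zeta_i-\sqrt{i/k}\,\zeta_k\bigr|=\max_{k\le K}\zeta_k+o_\Pb(v_n).
\]
The left side is at most $\max_{k\le K}\zeta_k$, because the $\zeta_k$ are positive. For the lower bound, let $k^*$ be the index at which this maximum is attained. We have $\Pb(k^*=k)=k^{1-1/(2q)}/\nu(K)$, so $k^*\pto\infty$. Since $\max(e_{k-1},e_k)\ge e_k^{(1)}/2$, \eqref{eq:BC} gives $\min(\zeta_{k-1},\zeta_k)=O(k^{3q/2-1/2+\varepsilon})$ almost surely. Thus $\zeta_{k^*-1}=o_\Pb(v_n)$, and the pair $(i,k)=(k^*-1,k^*)$ gives the lower bound.
\end{proof}

\citet{dk} detect the onset of bias by a stopping time which, for the present estimators and a tolerance $r_n$, reads
\[
\bar k_n=\min\Bigl\{k:\ \max_{i\le k}\sqrt i\,\bigl|\tilde\xi(p,i)-\tilde\xi(p,k)\bigr|>r_n\Bigr\}.
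\]
We set $\bar k_n=n$ if there is no such $k$.

\begin{corollary}\label{cor:dk}
Assume the conditions of Theorem~\ref{th:path}.

\textbf{(i)} If $q<1/4$ and $r_n/\sqrt{\log\log n}\to\infty$, then $\Pb(\bar k_n>K)\to1$.

\textbf{(ii)} If $1/4\le q<1/2$, $r_n\to\infty$ and $r_n=o(\nu(K)^q)$, then
\[
\left(\frac{\xi\gamma}{q\,r_n}\right)^{1/q}\nu(\bar k_n)\dto E .
\]
For $q>1/4$, $\bar k_n$ is then of exact order $r_n^{2/(4q-1)}$ in probability.
\end{corollary}

\begin{proof}
We have $\{\bar k_n\le K\}=\{\xi\mathcal R_n>r_n\}$, which gives (i). For (ii), fix $x>0$ and let $K'$ be the largest integer with $\nu(K')\le x\{qr_n/(\xi\gamma)\}^{1/q}$. The two sides of this inequality are asymptotically equivalent, $K'\to\infty$ and $K'=o(K)$. So $K'$ satisfies \eqref{eq:K} with $\lambda=0$, and it satisfies \eqref{eq:est} by \eqref{eq:estunif}. Theorem~\ref{th:path}(ii), applied at $K'$, gives $\Pb(\bar k_n\le K')\to\Pb(x^qE^{-q}>1)=1-e^{-x}$.
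\end{proof}

Neither the normalization nor the limit in (ii) involves $(\rho,\beta,\delta)$: the rule is stopped by a small spacing before any bias becomes visible. Suppose, for example, that $r_n=\log n$ and that $K$ grows as a power of $n$. Then the rule passes $K$ when $q<1/4$, but stops at a power of $\log n$ when $q>1/4$.

\subsection{An example at optimal levels}

The range $1/4<q<1/2$ can contain the exponent that is best at deterministic levels. Evaluating the integrals of Section~\ref{sec:rb} gives
\[
D^{\Le}(p)=\frac1{(1-\rho)^{p}}+\frac{\delta-2+1/\rho}{(1-2\rho)^{p}}+\frac{c-1/\rho}{(1-\rho)^{2p}} .
\]
For $c=0$ and $c=-1/2$, this is $\xi$ times the bias coefficient found by \citet{hcg} for their linear and nonlinear RB Lehmer estimators.

Take the Burr model with $\rho=-3$, for which $tU'(t)/U(t)=\xi/(1-t^{-3})$ and $\beta=\delta=1$. For the nonlinear correction $\psi(x)=2-e^x$ we have $c=-1/2$ and
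\[
4^pD^{\Le}(p)=1-\frac43\left(\frac47\right)^p-\frac16\left(\frac14\right)^p .
\]
The right side is increasing, negative at $p=5/8$ and positive at $p=2/3$. Its only zero is $p^*\approx0.641$. At this exponent the dominant bias term vanishes. It is therefore the exponent selected by the efficiency criterion of \citet{hcg}, relative to the RB Hill estimator.

Here $q\approx0.359$, so that $q_1<q<q_2$. By Theorem~\ref{th:window}, the untrimmed estimator tolerates arbitrary data-driven changes of level only if they are $o(w^*)$, where $w^*$ is approximately $K^{0.39}$. By Corollary~\ref{cor:range}, discarding the smallest log-excess is still not enough to make every ratio-consistent level valid. Discarding the two smallest is enough, and it changes neither the asymptotic variance nor the asymptotic bias.

\section{Conclusions and future work}\label{sec:concl}

Under \eqref{eq:model}, \eqref{eq:K} and \eqref{eq:est}, the normal limit of the RB power mean and Lehmer estimators extends to all ratio-consistent data-driven levels exactly when $p\ge-1/4$ and $p\ge3/4$, respectively. These boundaries are the same for linear and nonlinear corrections, because they are caused by the smallest log-excess. Discarding $m$ log-excesses moves the boundary to $q=(m+1)/(2m+4)$. Discarding $\lfloor\log k\rfloor$ of them makes every consistent joint selection of $(p,k)$, in the sense of Theorem~\ref{th:fclt}(i), valid on the whole range $q<1/2$, with the same limit law.

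We have not studied whether the path-stability algorithm used in the application of \citet{hcg} yields a ratio-consistent level. The exponents used there satisfy $q<1/4$, so Theorem~\ref{th:fclt} offers a starting point for that question. The critical exponents for serially dependent data, where small spacings may cluster, also remain to be determined.

\end{document}
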